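# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR THE BREGMAN HYBRID EXTRAGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Jantakarn and Kaewcharoen for finitely many pseudomonotone equilibrium problems and Bregman relatively nonexpansive mappings in a reflexive Banach space. The proof needs no subdifferential calculus, no modulus of convexity of the conjugate function, no weak-to-strong convergence lemma, and no prior knowledge that the solution set is closed or convex. The published statement requires two qualifications, and counterexamples show that neither can be omitted. First, continuity of the bifunctions has to be read in the weak sense, although a weaker closedness condition suffices. Second, finitely many steps may cut off solutions if the initial step size is large. We prove convergence whenever this does not happen, and for every initial step size if those steps are rejected. We also determine exactly which runs without rejection converge to the asserted limit.

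**Keywords.** Bregman distance; Bregman relatively nonexpansive mapping; Hybrid extragradient method; Pseudomonotone equilibrium problem; Strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real reflexive Banach space $E$. The equilibrium problem [4] for $G:C\times C\to\mathbb R$ asks for a point of
$$EP(G)=\{p\in C: G(p,v)\ge0\ \text{ for all } v\in C\}.$$
We write $F(T)$ for the fixed point set of $T:C\to C$, and we seek a point common to finitely many sets of these two kinds.

In Hilbert spaces, Tada and Takahashi [16] treated one monotone bifunction and one nonexpansive mapping by a hybrid projection method. Anh [1] reached pseudomonotone bifunctions by means of the extragradient steps
$$y_n=\arg\min_{v\in C}\{\lambda_nG(x_n,v)+\tfrac12\|v-x_n\|^2\},\qquad z_n=\arg\min_{v\in C}\{\lambda_nG(y_n,v)+\tfrac12\|v-x_n\|^2\}.$$
Hieu, Muu and Anh [11] passed to finite families by taking these steps in parallel and keeping the point farthest from $x_n$.

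For the distances introduced by Bregman [5], the hybrid method, which goes back to Haugazeau, was studied by Bauschke and Combettes [3]. Eskandani, Raeisi and Rassias [10] introduced a Bregman Lipschitz-type condition for the extragradient steps. In 2022, Jantakarn and Kaewcharoen [12] gave a Bregman version of [11, Algorithm 3] with self-adaptive step sizes. Their main result [12, Theorem 3.6] asserts strong convergence to the Bregman projection of the starting point onto the common solution set $\Omega$.

Our purpose is to prove that result more simply. We keep the outline of [11, 12] and remove three layers of machinery.

1. The averaging step is usually analyzed through a modulus of uniform convexity of the conjugate $f^*$, after which one must return from $E^*$ to $E$. This is done in [12] and in the recent paper [17], and a modulus appears even in the Hilbert space proof of [11, Theorem 3]. We average the three-point identity instead. This gives one inequality that controls the fixed point and extragradient residuals together.

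2. The proofs in [11, 12] use subdifferentials and normal cones twice, first for a descent estimate and then to identify weak cluster points. We leave the test point free in one elementary estimate, which serves both purposes.

3. Those proofs rely on $\Omega$ being closed and convex, and they upgrade weak convergence by the Kadec–Klee property or a Bregman substitute. We observe that a weak cluster point, being a solution, lies in every half-space built by the algorithm. This yields at once the existence and uniqueness of the projection and the strong convergence of the whole sequence.

The ingredients are known. The averaged identity is the Bregman bias–variance decomposition [14, Theorem 2.3]. The free test point is familiar from the mirror-prox method [13]. The distance form of the half-spaces appears in [9, (2.14)], and deducing strong convergence from convergence of the objective values is a theme of outer approximation methods [8]. Our contribution is the way they are combined, together with the following corrections.

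Read literally, [12, Theorem 3.6] is false. It allows any initial step size, but a large one can exclude $\Omega$ permanently, even when $E=\mathbb R$ (Example 5.1). It also assumes that $G(\cdot,v)$ is "continuous" and applies this along a weakly convergent sequence, for which norm continuity is not enough (Example 5.2). We use a hypothesis weaker than weak continuity. Under it, Theorem 3.5 gives the asserted conclusion provided that finitely many exceptional steps do not cut off solutions, which a simple safeguard always ensures. Corollary 3.6 covers every unguarded run for which the conclusion is true.

## 2. Preliminaries

As in [12], $f:E\to\mathbb R$ is a convex Legendre function which is strongly coercive, meaning $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. On bounded sets, $f$ is assumed to be bounded, uniformly Fréchet differentiable and totally convex. The Bregman distance is
$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge 0,$$
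and total convexity on bounded sets means that
$$\inf\{D(y,x):x\in B,\ \|y-x\|=\varepsilon\}>0\quad\text{for all bounded } B\subset E \text{ and }\varepsilon>0.\tag{2.1}$$
The gradient $\nabla f$ is a bijection from $E$ onto $E^*$ with inverse $\nabla f^*$ [2]. We need this fact only to write down the algorithm. Expanding the definition of $D$ gives the three-point identity
$$D(a,b)=D(a,m)+D(m,b)+\langle\nabla f(m)-\nabla f(b),a-m\rangle.\tag{2.2}$$
If $D(\cdot,x)$ has a unique minimizer on a set $K$, it is denoted by $\operatorname{proj}^f_Kx$. We write $u_n\approx v_n$ when $\|u_n-v_n\|\to0$.

The next two lemmas are standard; compare [6, 15] and [7, Lemma 3.2]. We include their proofs.

**Lemma 2.1.** (a) *$D$ is uniformly continuous on bounded subsets of $E\times E$.*

(b) *If $\{u_n\}$ is bounded, and $D(u_n,v_n)\to0$ or $D(v_n,u_n)\to0$, then $u_n\approx v_n$.*

*Proof.* (a) Being convex and bounded on bounded sets, $f$ is Lipschitz on them, and so $\nabla f$ is bounded on them. For fixed $s>0$, the quotients $(f(x+sh)-f(x))/s$ with $\|h\|=1$ are Lipschitz in $x$ on a given bounded set, with a common constant. As $s\downarrow0$ they converge to $\langle\nabla f(x),h\rangle$, uniformly in $x$ and $h$. Hence $\nabla f$ is uniformly continuous on bounded sets, and (a) follows.

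(b) If $m$ lies on the segment $[a,b]$, the last term in (2.2) is nonnegative because $\nabla f$ is monotone. Suppose that $\|u_n-v_n\|\ge\varepsilon>0$ along a subsequence, and take $m_n\in[u_n,v_n]$ with $\|m_n-u_n\|=\varepsilon$. Then $D(u_n,v_n)\ge D(u_n,m_n)$ and $D(v_n,u_n)\ge D(m_n,u_n)$. By (2.1), both right-hand sides stay away from $0$, a contradiction. □

**Lemma 2.2.** *Let $K\subset E$ be nonempty, closed and convex, let $h:K\to\mathbb R$ be convex and lower semicontinuous, and let $x\in E$. Then $h+D(\cdot,x)$ has a unique minimizer $u$ on $K$, and*
$$h(u)+D(u,x)+D(v,u)\le h(v)+D(v,x),\qquad v\in K.\tag{2.3}$$

*Proof.* Since $h$ has a continuous affine minorant, $h+D(\cdot,x)$ is coercive. It is also weakly lower semicontinuous, so reflexivity provides a minimizer $u$. Compare $u$ with $u+s(v-u)$, use the convexity of $h$, divide by $s$ and let $s\downarrow0$. This gives
$$0\le h(v)-h(u)+\langle\nabla f(u)-\nabla f(x),v-u\rangle,$$
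which is (2.3) by (2.2). Uniqueness follows because $D(v,u)>0$ for $v\ne u$. □

**Definition 2.3.** A mapping $T:C\to C$ with $F(T)\neq\emptyset$ is *Bregman relatively nonexpansive* if

- (T1) $D(p,Tx)\le D(p,x)$ for all $p\in F(T)$ and $x\in C$;
- (T2) $q\in F(T)$ whenever $u_n\in C$, $u_n\rightharpoonup q$ and $Tu_n\approx u_n$.

**Assumption 2.4.** We impose the following conditions on $G:C\times C\to\mathbb R$, where $x,y,z$ range over $C$.

- (A1) $G(x,x)=0$.
- (A2) $G(x,y)\ge0$ implies $G(y,x)\le0$.
- (A3) $G(x,z)-G(x,y)-G(y,z)\le c_1D(y,x)+c_2D(z,y)$ for some constants $c_1,c_2>0$.
- (A4) If $y_n\in C$, $y_n\rightharpoonup q$ and $\liminf_n G(y_n,v)\ge0$ for every $v\in C$, then $q\in EP(G)$.
- (A5) $G(x,\cdot)$ is convex and lower semicontinuous.

Conditions (A2) and (A3) are pseudomonotonicity and the Lipschitz-type condition of [10]. They are misprinted in [12], with "and" for "implies" and $G$ for $D$. Condition (A4) holds if each $G(\cdot,v)$ is sequentially weakly upper semicontinuous, so it follows from the continuity hypothesis as it is used in [12]. Unlike [12], we do not assume subdifferentiability.

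## 3. Main Results

Let $G_1,\dots,G_N$ satisfy Assumption 2.4, and let $c$ be the largest of their constants $c_1,c_2$. Let $T_1,\dots,T_M:C\to C$ be Bregman relatively nonexpansive, and assume that
$$\Omega=\bigcap_{i=1}^NEP(G_i)\cap\bigcap_{j=1}^MF(T_j)\ne\emptyset.$$
Fix $\mu\in(0,1)$ and weights $\alpha_n^j\ge0$ with $\sum_{j=0}^M\alpha_n^j=1$ and $\liminf_n\alpha_n^j>0$ for $1\le j\le M$. The last requirement is implied by the condition $\liminf_n\alpha_n^0\alpha_n^j>0$ of [12].

**Algorithm 3.1** ([12]). Starting from $x_0\in C$ and $\lambda_0>0$, compute
$$\begin{cases}
y_n^i=\arg\min_{v\in C}\{\lambda_nG_i(x_n,v)+D(v,x_n)\},\quad 1\le i\le N,\\
z_n^i=\arg\min_{v\in C}\{\lambda_nG_i(y_n^i,v)+D(v,x_n)\},\quad 1\le i\le N,\\
i_n\in\arg\max_i D(z_n^i,x_n),\qquad \bar z_n=z_n^{i_n},\\
t_n=\nabla f^*\big(\alpha_n^0\nabla f(x_n)+\sum_{j=1}^M\alpha_n^j\nabla f(T_j\bar z_n)\big),\\
C_n=\{v\in C:D(v,t_n)\le D(v,x_n)\},\\
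Q_n=\{v\in C:\langle\nabla f(x_0)-\nabla f(x_n),v-x_n\rangle\le0\},\\
x_{n+1}=\operatorname{proj}^f_{C_n\cap Q_n}x_0,\\
\lambda_{n+1}=\min\big(\{\lambda_n\}\cup\{\mu S_n^i/\Delta_n^i:\Delta_n^i>0\}\big),
\end{cases}$$
where
$$S_n^i=D(y_n^i,x_n)+D(z_n^i,y_n^i),\qquad \Delta_n^i=G_i(x_n,z_n^i)-G_i(x_n,y_n^i)-G_i(y_n^i,z_n^i).$$

This is the step size rule used in the proof of [12, Lemma 3.2]. The display [12, (3.2)] reverses the arguments of $D$ and has "$\ne0$" for "$>0$", which would allow negative step sizes. We treat both as misprints.

By Lemma 2.2, a run of the algorithm continues as long as the closed convex set $C_n\cap Q_n$ is nonempty. Put
$$\theta_n=1-\mu\lambda_n/\lambda_{n+1},$$
and call step $n$ *exceptional* if $\theta_n<0$. By (A3) we have $\Delta_n^i\le cS_n^i$, so $\min\{\lambda_n,\mu/c\}\le\lambda_{n+1}\le\lambda_n$. Thus, along an infinite run,
$$\lim_n\lambda_n\ge\min\{\lambda_0,\mu/c\}>0\qquad\text{and}\qquad\theta_n\to1-\mu>0.\tag{3.1}$$
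In particular, only finitely many steps are exceptional. If $c\lambda_0\le1$ there are none, because then $\lambda_{n+1}\ge\mu\lambda_n$.

The *safeguarded* algorithm takes $C_n=C$ at exceptional steps and is otherwise the same. It requires no knowledge of $c$. The following lemmas apply to both versions.

**Lemma 3.2.** *For all $v\in C$, $p\in\Omega$ and $1\le i\le N$,*
$$\theta_nS_n^i\le D(v,x_n)-D(v,z_n^i)+\lambda_nG_i(y_n^i,v),\tag{3.2}$$
$$\sum_{j=1}^M\alpha_n^j\big[D(t_n,T_j\bar z_n)+\theta_nS_n^{i_n}\big]\le D(p,x_n)-D(p,t_n).\tag{3.3}$$

*Proof.* Suppress the indices $n$ and $i$. Applying (2.3) to the two minimizations gives
$$\begin{aligned}
\lambda G(x,y)+D(y,x)+D(z,y)&\le\lambda G(x,z)+D(z,x),\\
\lambda G(y,z)+D(z,x)+D(v,z)&\le\lambda G(y,v)+D(v,x).
\end{aligned}$$
Their sum is $S-\lambda\Delta\le D(v,x)-D(v,z)+\lambda G(y,v)$. Since $\lambda_{n+1}\Delta\le\mu S$, this proves (3.2).

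Now put $u^0=x_n$ and $u^j=T_j\bar z_n$ for $j\ge1$. Average (2.2) over $(a,m,b)=(p,t_n,u^j)$ with the weights $\alpha_n^j$. The gradient terms cancel by the definition of $t_n$, leaving
$$\sum_{j=0}^M\alpha_n^jD(p,u^j)=D(p,t_n)+\sum_{j=0}^M\alpha_n^jD(t_n,u^j).$$
By (A2), $G_i(\cdot,p)\le0$. Hence (T1) and (3.2) give $D(p,u^j)\le D(p,\bar z_n)\le D(p,x_n)-\theta_nS_n^{i_n}$ for $j\ge1$. Substituting this and dropping $\alpha_n^0D(t_n,x_n)\ge0$ gives (3.3). □

Write $d_n=D(x_n,x_0)$. By (2.2),
$$Q_n=\{v\in C: D(v,x_n)\le D(v,x_0)-d_n\}.\tag{3.4}$$

**Lemma 3.3.** *If $\Omega\subset C_n$ at every exceptional step, then the run is infinite and $\Omega\subset Q_n$ for all $n$.*

*Proof.* At the other steps $\Omega\subset C_n$ by (3.3). We have $Q_0=C$. If $\Omega\subset Q_n$, then $C_n\cap Q_n$ contains $\Omega$, so $x_{n+1}$ exists. Moreover, (2.3) with $h=0$ and (3.4) show that $C_n\cap Q_n\subset Q_{n+1}$. □

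**Lemma 3.4.** *If the run is infinite and $\{d_n\}$ is bounded, then $\{d_n\}$ is nondecreasing, $\{x_n\}$ is bounded, $y_n^i\approx z_n^i\approx x_n$ for every $i$, and every weak cluster point of $\{x_n\}$ lies in $\Omega$.*

*Proof.* Strong coercivity shows that $\{x_n\}$ is bounded. We use Lemma 2.1 repeatedly, noting that any sequence $u_n\approx x_n$ is bounded too.

Since $x_{n+1}\in Q_n$, (3.4) gives $0\le D(x_{n+1},x_n)\le d_{n+1}-d_n$. So $\{d_n\}$ is nondecreasing and converges. After the last exceptional step, $x_{n+1}\in C_n$ gives
$$D(x_{n+1},t_n)\le D(x_{n+1},x_n)\to0.$$
Hence $t_n\approx x_{n+1}\approx x_n$.

Fix $p\in\Omega$. The right side of (3.3) now tends to $0$. By (3.1) and the condition on the weights, $D(t_n,T_j\bar z_n)\to0$ and $S_n^{i_n}\to0$. Therefore
$$T_j\bar z_n\approx t_n\approx x_n\approx y_n^{i_n}\approx\bar z_n,\qquad 1\le j\le M.\tag{3.5}$$

For each $i$, the choice of $i_n$ gives $D(z_n^i,x_n)\le D(\bar z_n,x_n)\to0$, so $z_n^i\approx x_n$. Thus, for each fixed $v\in C$ and large $n$, (3.2) reads
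$$0\le\theta_nS_n^i\le\lambda_nG_i(y_n^i,v)+o(1).$$
In view of (3.1), this gives $\liminf_nG_i(y_n^i,v)\ge0$. With $v=p$ it gives $S_n^i\to0$, and so $y_n^i\approx x_n$.

If $x_{n_k}\rightharpoonup q$, then $y_{n_k}^i\rightharpoonup q$ and $\bar z_{n_k}\rightharpoonup q$. Hence $q\in EP(G_i)$ by (A4), and $q\in F(T_j)$ by (3.5) and (T2). □

**Theorem 3.5.** *Under the standing assumptions, suppose that $\Omega\subset C_n$ at every exceptional step. This is automatic in each of the following cases:*

(i) *Algorithm 3.1 is run with $c\lambda_0\le1$;*

(ii) *the safeguarded algorithm is run with any $\lambda_0>0$.*

*Then the run is infinite, $\operatorname{proj}^f_\Omega x_0$ exists, and $\{x_n\}$, $\{y_n^i\}$ and $\{z_n^i\}$ converge strongly to it.*

*Proof.* By Lemma 3.3 and (3.4), the run is infinite and
$$0\le D(p,x_n)\le D(p,x_0)-d_n\qquad\text{for all }p\in\Omega,\ n\ge0.\tag{3.6}$$
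So Lemma 3.4 applies: $d_n$ tends to a limit $d$, and by reflexivity $\{x_n\}$ has a weak cluster point $q\in\Omega$. Weak lower semicontinuity of $D(\cdot,x_0)$ and (3.6) give
$$D(q,x_0)\le d\le D(p,x_0)\qquad\text{for all }p\in\Omega.$$
Thus $D(\cdot,x_0)$ attains its minimum on $\Omega$, and the minimum is $d$. For any minimizer $w$, (3.6) gives $D(w,x_n)\le d-d_n\to0$, so $x_n\to w$ by Lemma 2.1. In particular, the minimizer is unique. Finally, $y_n^i\approx z_n^i\approx x_n$ by Lemma 3.4. □

This completes the proof of the convergence theorem. The next statement settles the remaining case, in which $\lambda_0$ is large and no safeguard is used.

**Corollary 3.6.** *Under the standing assumptions, let $w=\operatorname{proj}^f_\Omega x_0$ and let $\lambda_0>0$ be arbitrary. A run of Algorithm 3.1 converges strongly to $w$ if and only if it is infinite and $d_n\le D(w,x_0)$ for all $n$.*

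*Proof.* The point $w$ exists by Theorem 3.5(ii). If $x_n\to w$, then $d_n$ increases to $D(w,x_0)$ by Lemma 3.4. Conversely, suppose that the bound holds. By Lemma 3.4 and weak lower semicontinuity, every weak cluster point minimizes $D(\cdot,x_0)$ on $\Omega$. Hence $x_n\rightharpoonup w$, and (2.2) gives
$$D(x_n,w)\le\langle\nabla f(x_0)-\nabla f(w),x_n-w\rangle\to0.$$
Lemma 2.1 now gives $x_n\to w$. □

## 4. Application to Variational Inequality Problems

Suppose that $E$ is uniformly smooth and 2-uniformly convex, and take $f=\frac12\|\cdot\|^2$. This function satisfies our hypotheses, $\nabla f$ is the duality mapping $J$, and $D(y,x)\ge\tau\|y-x\|^2$ for some $\tau>0$ (see [18]). For $A_i:C\to E^*$ put $G_i(x,y)=\langle A_ix,y-x\rangle$. Then $EP(G_i)$ is the solution set of the variational inequality for $A_i$, and the first two steps of Algorithm 3.1 become
$$y_n^i=\operatorname{proj}^f_CJ^{-1}(Jx_n-\lambda_nA_ix_n),\qquad z_n^i=\operatorname{proj}^f_CJ^{-1}(Jx_n-\lambda_nA_iy_n^i).$$

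**Corollary 4.1.** *Let each $A_i$ be $L$-Lipschitz, and let it be either monotone, or pseudomonotone with $G_i$ satisfying* (A4)*. Let $T_j$, $\mu$ and the weights be as in Section 3, and let $\Omega\neq\emptyset$. If $L\lambda_0\le2\tau$, or if the safeguard is used, then $x_n\to\operatorname{proj}^f_\Omega x_0$ strongly.*

*Proof.* Conditions (A1), (A2) and (A5) are immediate. Condition (A3) holds with $c_1=c_2=L/(2\tau)$, since its left side is
$$\langle A_ix-A_iy,z-y\rangle\le\tfrac L2\big(\|x-y\|^2+\|z-y\|^2\big).$$
For monotone $A_i$, Minty's argument gives (A4). Indeed, $\langle A_iv,v-y_n\rangle\ge G_i(y_n,v)$ yields $\langle A_iv,v-q\rangle\ge0$ for all $v\in C$. Replacing $v$ by $q+s(v-q)$, dividing by $s$ and letting $s\downarrow0$, we get $q\in EP(G_i)$. Now apply Theorem 3.5. □

## 5. Examples

These examples justify the two qualifications in the introduction and play no part in the proofs above. In both, $E$ is a Hilbert space, $f=\frac12\|\cdot\|^2$, $N=M=1$ and $\alpha_n^0=\alpha_n^1=\mu=\frac12$. Also $D$ is symmetric and $\Delta_n\ge0$, so our step size rule agrees with the one printed in [12].

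**Example 5.1** (a large initial step). Let $E=C=\mathbb R$, $G(x,y)=x(y-x)$, $T=I$ and $x_0=1$. All the standing assumptions hold, with $c=1$ and $\Omega=\{0\}$.

If $\lambda_0>1$, then $z_0=1-\lambda_0+\lambda_0^2>1$, so $t_0>1$ and $x_1=(1+t_0)/2>1$. Whenever $x_n>1$ we have $Q_n=[x_n,\infty)$. The iterates therefore stay above $1$ for as long as they exist, and the bound in Theorem 3.5(i) is sharp. For $\lambda_0=2$ one finds $x_1=3/2$, $\lambda_1=5/8$ and $z_1<x_1$. Then $C_1\cap Q_1=\emptyset$, so $x_2$ does not exist.

**Example 5.2** (norm continuity cannot replace (A4)). Regard $E=\mathbb C\times L^2((0,1);\mathbb C)$ as a real Hilbert space. Let $C$ be the closed ball of radius $20$ about $0$, and let $\lambda_0=1$. We prescribe the iterates and then construct $G$ and $T$ to produce them.

*The iterates.* The unit vectors $\varphi_n(s)=e^{\mathrm is\log(n+1)}$ tend weakly to $0$ by the Riemann–Lebesgue lemma. For $m>n$,
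$$\langle\varphi_n,\varphi_m\rangle=\frac{\sin\sigma}{\sigma},\qquad \sigma=\log\frac{m+1}{n+1}\ge\frac1{n+2}.$$
Put
$$r_n=\frac n{n+1},\qquad e_n=(-1,\varphi_n),\qquad x_n=(\zeta_n,\xi_n)=(17,0)+r_ne_n.$$
Then $16<\zeta_n\le17$ and $x_n\rightharpoonup(16,0)$. Define
$$\kappa_n=\tfrac12\langle e_n,e_{n+1}\rangle,\qquad\rho_n=r_{n+1}-\kappa_nr_n,\qquad\gamma_n=(4\rho_n/\zeta_n)^{1/2}.$$
For $m=n+1$ we have $\sigma\le1/(n+1)$, so $1\ge\kappa_n\ge1-(n+1)^{-2}=r_n/r_{n+1}$. It follows that
$$0<\rho_n\le\min\{1,2(n+1)^{-2}\},\qquad 0<\gamma_n\le\min\{\tfrac12,(n+1)^{-1}\}.$$

*The bifunction.* For $m>n$,
$$\|\xi_n-\xi_m\|^2=(r_m-r_n)^2+2r_nr_m\Big(1-\frac{\sin\sigma}\sigma\Big)\ge\frac1{L^2(n+1)^2}$$
with an absolute constant $L$: use the first summand if $n=0$ and the second otherwise. Hence $|\gamma_n-\gamma_m|\le L\|\xi_n-\xi_m\|$, and the McShane extension
$$g(\xi)=\inf_n\big(\gamma_n+L\|\xi-\xi_n\|\big)$$
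is Lipschitz with $g(\xi_n)=\gamma_n$. It is positive everywhere, because $\xi_n\rightharpoonup0$ and $\|\xi_n\|\to1$ rule out a norm-convergent subsequence. Set
$$A(\zeta,\xi)=(\mathrm i\,g(\xi)\zeta,\,0),\qquad G(x,y)=\langle Ax,y-x\rangle.$$
As $A$ is Lipschitz on $C$, the bifunction $G$ is norm continuous and satisfies (A1), (A3) and (A5). We have $G((\zeta,\xi),(\zeta',\xi'))=g(\xi)\operatorname{Re}(\mathrm i\zeta\overline{\zeta'})$, and the second factor is antisymmetric. So (A2) holds, and $EP(G)=\{(\zeta,\xi)\in C:\zeta=0\}$.

With step size $1$, the extragradient points at $x_n$ are
$$y_n=((1-\mathrm i\gamma_n)\zeta_n,\xi_n),\qquad z_n=((1-\gamma_n^2-\mathrm i\gamma_n)\zeta_n,\xi_n),$$
since both lie in $C$. Moreover $\Delta_n=\gamma_n^4\zeta_n^2$ and $\mu S_n/\Delta_n=(1+\gamma_n^2)/(4\gamma_n^2)>1$. So the step size stays equal to $1$ and no step is exceptional.

*The mapping.* Let $P$ be the orthogonal projection onto the axis $R=\mathbb R\times\{0\}$. The points $z_n$ are distinct and lie off $R$. Define
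$$Tz_n=x_n+4\rho_ne_{n+1},\qquad Tx=Px\ \text{ for all other }x\in C.$$
Then $PTz_n=Pz_n$, and
$$\operatorname{dist}(Tz_n,R)^2\le(r_n+4\rho_n)^2\le r_n^2+24\rho_n<r_n^2+\gamma_n^2\zeta_n^2=\operatorname{dist}(z_n,R)^2.$$
Hence $T$ maps $C$ into $C$, $F(T)=C\cap R$, and (T1) holds.

To check (T2), let $v_k\rightharpoonup q$ with $Tv_k\approx v_k$. If $Tv_k=Pv_k$ infinitely often, then $q\in R$. Otherwise $v_k=z_{n_k}$ for large $k$, with $n_k\to\infty$ because $Tz_n\ne z_n$. In that case $q=(16,0)\in R$. Thus $T$ is Bregman relatively nonexpansive and $\Omega=\{0\}$.

*The run.* At $x_n$ the algorithm gives $t_n=x_n+2\rho_ne_{n+1}$. Since $\|e_{n+1}\|^2=2$ and $\langle e_{n+1},x_{n+1}-x_n\rangle=2\rho_n$,
$$C_n=\{v\in C:\langle e_{n+1},v-x_{n+1}\rangle\ge0\}.$$
The point of $C_n$ nearest to $x_0$ is $x_{n+1}=x_0+r_{n+1}e_{n+1}$. It lies in $Q_n$ because
$$\langle x_n-x_0,x_{n+1}-x_n\rangle=2r_n(\kappa_nr_{n+1}-r_n)\ge0.$$
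Algorithm 3.1 therefore generates $\{x_n\}$. This sequence does not converge strongly, and its weak limit $(16,0)$ is not in $\Omega$.
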